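# Rational Rank and the Minimum Order of Functional Observers for Angular Speeds

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the order needed to estimate one linear functional in a family of quadratic systems. There are $m$ shafts turning at unknown constant speeds in a bounded open range. Their angles are measured modulo $2\pi$, and a weighted sum of the speeds is to be estimated. Each system has observability index two and, near every state, a first-order functional observer with linear error dynamics. Globally, the order depends on the dimension $r$ of the rational vector space spanned by the weights. We prove three results for smooth, time-invariant, exponentially convergent observers with Euclidean state. If the speed range contains rest, the minimum order is exactly $\max(2,r)$. On every speed range, the minimum order with linear error dynamics is $r$ or $r+1$, with arbitrary smooth output injection and output map allowed. If one shaft always turns forward with speed bounded away from zero, four states suffice with nonlinear error dynamics. Thus Luenberger's order bound fails for locally linear systems, and the cost of linearizing a functional observer is unbounded.

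## 1. INTRODUCTION

A functional observer estimates one quantity of interest, ideally with far fewer states than a state observer. For observable linear systems, Luenberger [1] showed that the observability index minus one is always a feasible order for a scalar functional. Later work has refined this bound [2], and Fernando [3] gives a formula for the minimum order with assignable poles.

Kravaris and Venkateswaran [4] carried the notion over to nonlinear systems with $n$ states and $p$ outputs. They asked when the order can be brought below $n-p$, and answered this for two observer structures with linear error dynamics, by identities between Lie derivatives. Failure of those identities does not exclude an observer with a different output map or with nonlinear dynamics. Kravaris [5] later recovered Luenberger's order, locally, for observers in input-output form, whose equations may contain derivatives of the measurement.

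The present work shows how far these results can be extended to state-space observers on a whole operating region. We consider

$$
\frac{dw_j}{dt}=i v_jw_j,\quad \frac{dv_j}{dt}=0\quad (j=1,\dots,m),\qquad y=w,\qquad z=a\cdot v. \tag{1.1}
$$

Here $w_j\in\mathbb C\setminus\{0\}$ is a sine-cosine pair measuring the angle of shaft $j$, and $a\in\mathbb R^m\setminus\{0\}$ is known. The speed vector $v$ lies in a nonempty bounded open set $V\subset\mathbb R^m$. In real coordinates the vector field is quadratic, both outputs are linear, and

$$n=3m,\qquad p=2m,\qquad n-p=m.$$

Since $v_j=\operatorname{Im}(\dot y_j/y_j)$, the observability index is two, and Luenberger's formula suggests order one. The relevant number turns out to be the *rational rank*

$$
r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{a_1,\dots,a_m\}.
$$

For the smooth, exponentially convergent observers defined in Section 2, we obtain the following.

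| Speed range | Observer dynamics | Minimum order |
|---|---|---|
| $0\in V$ | arbitrary | exactly $\max(2,r)$ |
| any $V$ | linear, with output injection | $r$ or $r+1$ |
| $\inf_V v_1>0$ | arbitrary | at most $4$ |

For almost every $a$ we have $r=m$. In the first two rows, no reduction below $n-p$ is then possible.

Rotational variables are known to obstruct global continuous designs [8], and global speed observers can be built by placing the observer state in a surrounding Euclidean space [9]. Our question is how many Euclidean states a single functional requires. To our knowledge, its dependence on the arithmetic of the functional has not been observed before.

Section 2 gives the definitions and applies the structures of [4] to (1.1). Section 3 proves the topological result behind the lower bounds. Sections 4, 5 and 6 establish the three rows of the table.

## 2. DEFINITION OF A FUNCTIONAL OBSERVER AND LOCAL LINEARIZATION

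Write (1.1) as $\dot x=F(x)$, $y=H(x)$, $z=q(x)$ on the invariant open set $X=Y\times V$, where $Y=(\mathbb C\setminus\{0\})^m$. Smooth means $C^\infty$. We use the definition of [4], with the regularity and stability requirements made explicit.

**Definition 1.** *A functional observer of order $\nu\ge1$ is a system*

$$
\frac{d\xi}{dt}=\varphi(\xi,y),\qquad \hat z=\omega(\xi,y),\qquad \xi\in\mathbb R^\nu, \tag{2.1}
$$

*with $\varphi,\omega$ smooth on $\mathbb R^\nu\times Y$, for which some $C^1$ map $\mathcal T:X\to\mathbb R^\nu$ satisfies*

$$
\frac{\partial\mathcal T}{\partial x}F=\varphi(\mathcal T,H), \tag{2.2}
$$

$$
q=\omega(\mathcal T,H). \tag{2.3}
$$

*It is locally exponentially convergent if, for every plant trajectory, there are $C,\kappa>0$ such that*

$$|\xi(t)-\mathcal T(x(t))|\le Ce^{-\kappa t}|\xi(0)-\mathcal T(x(0))|,\qquad t\ge0,$$

*whenever the initial error is small enough. It is globally exponentially convergent if this holds for all $\xi(0)$. It has linear error dynamics if $\varphi(\xi,y)=A\xi+\mathcal B(y)$ with $A$ Hurwitz.*

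Each plant trajectory stays in a compact subset of $X$, so $\hat z-z$ decays exponentially whenever $\xi-\mathcal T(x)$ does.

Let $\theta_j=\arg w_j$. Then $\theta\in\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ and

$$
\dot\theta=v,\qquad \dot v=0,\qquad z=a\cdot v. \tag{2.4}
$$

Our constructions use only $\theta$, and our lower bounds use only states with all $|w_j|=1$. We therefore work with (2.4) and write $\theta$ in place of $y$.

The lattice $\{k\in\mathbb Z^m:a\cdot k=0\}$ is a direct summand of rank $m-r$. Hence a change of angles by a matrix in $GL_m(\mathbb Z)$ gives

$$
a=(a_1,\dots,a_r,0,\dots,0),\qquad a_1,\dots,a_r\ \text{independent over }\mathbb Q. \tag{2.5}
$$

Near any state we can choose real branches of the angles, and (2.4) is then linear. For every $\lambda>0$, the system

$$
\dot\xi=-\lambda\xi-\lambda^2a\cdot\theta,\qquad \hat z=\xi+\lambda a\cdot\theta \tag{2.6}
$$

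satisfies (2.2) and (2.3) there, with $\mathcal T=a\cdot v-\lambda a\cdot\theta$. So the criterion of [4, Proposition 2′] holds locally with $\nu=1$ and any negative eigenvalue. Globally, the structure used in that criterion fails at every order.

**Proposition 1.** *There are no Hurwitz matrix $A$, row vector $C$, $C^1$ map $\mathcal T$ and continuous maps $\mathcal B,\mathcal G$, with $\mathcal G$ injective in its first argument, such that on $X$*

$$\frac{\partial\mathcal T}{\partial x}F=A\mathcal T+\mathcal B(H),\qquad \mathcal G(q,H)=C\mathcal T .$$

*Proof.* Integrating the first equation over $\mathbb T^m$ gives $A\int\mathcal T\,d\theta=-\int\mathcal B\,d\theta$. Thus $\int\mathcal G(a\cdot v,\theta)\,d\theta$ is independent of $v$. Choose $v,v'\in V$ with $a\cdot v\ne a\cdot v'$. The continuous function $\mathcal G(a\cdot v,\theta)-\mathcal G(a\cdot v',\theta)$ has no zero on the connected torus, so its integral is nonzero. This is a contradiction. □

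## 3. A TOPOLOGICAL OBSTRUCTION TO LOWERING THE ORDER

Both lower bounds will be reduced to the following statement. We regard $a$ as a row vector and write $\partial U$ for the Jacobian of $U$.

**Proposition 2.** *Let $U:\mathbb T^m\to\mathbb R^\nu$ and $c:\mathbb T^m\to\mathbb R^{1\times\nu}$ be smooth, and suppose that*

$$
a=c(\theta)\,\partial U(\theta)\qquad\text{for all }\theta\in\mathbb T^m. \tag{3.1}
$$

*Then $\nu\ge\max(2,r)$.*

The idea is that some fibre of $U$ must wind around the torus when $\nu<m$. A smooth loop in that fibre with winding vector $k$ would give $a\cdot k=0$. The existence of a winding fibre is a standard Lusternik–Schnirelmann argument; see Gromov [10] for stronger results on fibres.

The difficulty is that the fibre may be singular and contain no loops. We shall see that $a\cdot\theta$ takes a very small set of values on it. Measure zero is not small enough to exclude winding, as Katznelson's $\alpha\beta$-sets indicate [13]. We use box counting, which Feng and Xiong [14] applied to those sets by a different argument. The required estimate is the scalar case of Yomdin's quantitative Sard theorem ([11]; [12, Chapter 9]).

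**Theorem (Yomdin).** *For $m\ge1$ and $K\ge2$ there is a constant $C(m,K)$ with the following property. If $f\in C^K(\mathbb R^m)$ has all derivatives of order $K$ bounded by $M$, and $0<\varepsilon\le1$, then*

$$f\big(\{x\in[0,2\pi]^m:|\nabla f(x)|\le\varepsilon\}\big)$$

*can be covered by $C(m,K)(1+M/\varepsilon)^{m/K}$ intervals of length $\varepsilon$.*

In this section $|\cdot|$ is the maximum norm. For arbitrary smooth $U$ and $c$, put

$$
K=2m(m+1),\qquad M=\|c\|_{C^K}\|U\|_{C^K},\qquad \varepsilon_0=\max_\theta|a-c\,\partial U|. \tag{3.2}
$$

Call $\varepsilon$ *admissible* if $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ and $\varepsilon\ge\varepsilon_0$.

**Lemma 1.** *Suppose $\nu<m$. For every admissible $\varepsilon$ there is a nonzero subgroup $\Lambda_\varepsilon\subset\mathbb Z^m$ generated by vectors $k$ satisfying*

$$
|k|\le N,\qquad |a\cdot k|\le(1+m|a|)N\varepsilon,\qquad N=C_m(1+M/\varepsilon)^{1/(2m+2)}, \tag{3.3}
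$$

*where $C_m\ge1$ depends only on $m$. Moreover, $\Lambda_{\varepsilon'}\subset\Lambda_\varepsilon$ for admissible $\varepsilon'\le\varepsilon$.*

*Proof.* i) *A winding fibre.* We claim that there is a nonempty fibre $Z=U^{-1}(\xi_0)$ every neighbourhood of which contains a loop with nonzero winding vector.

Suppose not. By compactness, each point of $U(\mathbb T^m)$ has a neighbourhood whose preimage contains only loops of zero winding. The Lebesgue number lemma gives $\delta>0$ such that the preimage of every set of diameter less than $\delta$ has this property.

Cover $\mathbb R^\nu$ by $\nu+1$ open sets, each a disjoint union of open sets of diameter less than $\delta$. For example, take the open vertex stars in the barycentric subdivision of a fine triangulation, grouped by the dimension of the corresponding simplex. The preimages $O_1,\dots,O_{\nu+1}$ cover $\mathbb T^m$, and $d\theta_j$ is exact on $O_j$.

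Choose compact sets $Q_j\subset O_j$ that still cover the torus. Cutting off primitives gives smooth functions $g_j$ on $\mathbb T^m$ with $dg_j=d\theta_j$ on $Q_j$. Put $g_j=0$ for $j>\nu+1$. Then

$$(d\theta_1-dg_1)\wedge\dots\wedge(d\theta_m-dg_m)$$

vanishes everywhere. By Stokes' theorem its integral is $(2\pi)^m$. This contradiction proves the claim.

ii) *Few values on the fibre.* Write $\bar\theta\in[0,2\pi)^m$ for the representative of $\theta$. On $\mathbb R^m$ define

$$f(x)=a\cdot x-c(x)\big(U(x)-\xi_0\big).$$

Since $|\xi_0|\le\|U\|_{C^0}$, the derivatives of $f$ of order $K$ are bounded by $M$ times a constant depending on $m$. For $\theta\in Z$,

$$f(\bar\theta)=a\cdot\bar\theta,\qquad |\nabla f(\bar\theta)|\le\varepsilon_0.$$

By Yomdin's theorem, $\{a\cdot\bar\theta:\theta\in Z\}$ meets at most $N$ of the intervals $[l\varepsilon,(l+1)\varepsilon)$, $l\in\mathbb Z$.

iii) *A finite graph.* Take the intervals that are met as vertices, and let $I(\theta)$ be the one containing $a\cdot\bar\theta$. Whenever $\theta,\theta'\in Z$ and $k\in\mathbb Z^m$ satisfy

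$$|\bar\theta'+2\pi k-\bar\theta|\le\varepsilon,$$

draw an edge from $I(\theta)$ to $I(\theta')$ with label $k$. Every label has $|k|\le1$. If $t,t'$ are the left endpoints of the two intervals, then

$$
|t'-t+2\pi a\cdot k|\le(1+m|a|)\varepsilon. \tag{3.4}
$$

Let $\Lambda_\varepsilon$ be generated by the label sums of closed walks. Every closed walk splits into cycles with at most $N$ edges. Summing (3.4) around such a cycle gives (3.3).

For $\varepsilon'\le\varepsilon$, send each interval of length $\varepsilon'$ to the interval of length $\varepsilon$ containing it. This maps edges to edges and preserves labels. Hence $\Lambda_{\varepsilon'}\subset\Lambda_\varepsilon$.

Finally, take a loop of nonzero winding within distance $\varepsilon/3$ of $Z$. Divide it into arcs of diameter at most $\varepsilon/3$, and move each division point by at most $\varepsilon/3$ into $Z$. The result is a closed walk whose label sum is the winding vector. Thus $\Lambda_\varepsilon\ne\{0\}$. □

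*Proof of Proposition 2.* If $\nu=1$, evaluating (3.1) at a maximum of $U$ gives $a=0$. So $\nu\ge2$.

Use (2.5) and restrict to the subtorus of the first $r$ angles. We may then assume $m=r$. Suppose $\nu<m$, and apply Lemma 1 with $\varepsilon_0=0$.

The real spans of the groups $\Lambda_\varepsilon$ are nonzero and nested. For all small $\varepsilon$ they therefore equal one subspace $S$, of dimension $s\ge1$. Fix a nonzero integer vector $k_*\in S$.

For each small $\varepsilon$, choose a basis $k_1,\dots,k_s$ of $S$ among the generators in (3.3), and write $k_*=\sum t_jk_j$. Some $s\times s$ minor of $(k_1,\dots,k_s)$ is a nonzero integer. Cramer's rule then gives $|t_j|\le s!\,|k_*|N^{s-1}$. Consequently, with constants independent of $\varepsilon$,

$$|a\cdot k_*|\le CN^s\varepsilon\le CN^{m+1}\varepsilon\le C'\sqrt{\varepsilon^2+M\varepsilon}.$$

Letting $\varepsilon\to0$ gives $a\cdot k_*=0$, contrary to rational independence. □

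## 4. NECESSARY AND SUFFICIENT CONDITION FOR AN OBSERVER OF GIVEN ORDER

We can now determine the minimum order over all observers in Definition 1 that converge exponentially.

**Proposition 3.** *Suppose $0\in V$. System (1.1) has a locally exponentially convergent functional observer of order $\nu$ if and only if*

$$\nu\ge\max(2,r).$$

*When this holds, the observer can be chosen globally exponentially convergent, with a rate exceeding any prescribed number.*

*Proof.* i) *Necessity.* Equation (2.2) reads

$$
\frac{\partial\mathcal T}{\partial\theta}(\theta,v)\,v=\varphi(\mathcal T(\theta,v),\theta). \tag{4.1}
$$

Put $U(\theta)=\mathcal T(\theta,0)$ and $\mathcal A(\theta)=\varphi_\xi(U(\theta),\theta)$. For the constant measurement $\theta$, the point $U(\theta)$ is an exponentially stable equilibrium of the observer. Hence $\mathcal A(\theta)$ is Hurwitz [15, Corollary 4.3]. Since $\varphi(U(\theta),\theta)=0$, the implicit function theorem shows that $U$ is smooth.

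Differentiate (4.1) and (2.3) with respect to $v$ at $v=0$. On the left of (4.1) this needs only continuity of $\partial\mathcal T/\partial\theta$. We obtain

$$\partial U=\mathcal A\,\mathcal T_v(\theta,0),\qquad a=\omega_\xi(U,\theta)\,\mathcal T_v(\theta,0).$$

Thus (3.1) holds with

$$
c(\theta)=\omega_\xi(U(\theta),\theta)\,\mathcal A(\theta)^{-1}, \tag{4.2}
$$

and Proposition 2 applies.

ii) *Sufficiency.* Decoupled stable states can always be added, so it suffices to attain $\max(2,r)$. Use (2.5) and ignore the last $m-r$ shafts. Let $|v|\le R$ on $V$.

For $r=1$, take $\xi\in\mathbb C$ and

$$
\dot\xi=\lambda(e^{i\theta_1}-\xi),\qquad \hat z=a_1\lambda\operatorname{Im}(e^{i\theta_1}/\xi),\qquad \mathcal T=\frac{\lambda e^{i\theta_1}}{\lambda+iv_1}. \tag{4.3}
$$

Since $|\mathcal T|$ is bounded away from zero, the output map can be cut off smoothly near $\xi=0$.

For $r\ge2$, we track $r-1$ angles and only the cosine of the last one. The cosine reveals the last speed only when the sine is away from zero. We therefore choose the other angles so that this speed is not needed when the sine is small.

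*Choice of angles.* Write $\theta=(\theta',\tau)$, $v=(v',u)$ and $a=(a',a_r)$. Choose $\ell\in\mathbb R^{r-1}$ with $a'\cdot\ell=a_r$. Choose a smooth $2\pi$-periodic function $\gamma$ with $\gamma'(\tau)=1$ whenever $|\sin\tau|\le\frac12$. Put

$$\vartheta=\theta'+\ell\gamma(\tau)\in\mathbb T^{r-1},\qquad s=\dot\vartheta=v'+\ell\gamma'(\tau)u.$$

Then $\vartheta$ is a function of the measurement, and

$$
\dot s=\ell\gamma''(\tau)u^2,\qquad z=a'\cdot s+a_r(1-\gamma'(\tau))u. \tag{4.4}
$$

Both $\gamma''$ and $1-\gamma'$ vanish when $|\sin\tau|\le\frac12$.

*Recovery of $u$.* The filter $\dot\eta=\lambda(\cos\tau-\eta)$ has the invariant graph

$$\eta_*(\tau,u)=\frac{\lambda^2\cos\tau+\lambda u\sin\tau}{\lambda^2+u^2}.$$

As $\lambda\to\infty$, we have $\lambda\,\partial_u\eta_*\to\sin\tau$, uniformly for $|u|\le R+1$. Hence, for large $\lambda$,

$$|\partial_u\eta_*|\ge\frac1{8\lambda}\qquad\text{when }|\sin\tau|>\tfrac14,\ |u|\le R+1.$$

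Fix a smooth function $\rho$, compactly supported in $(-R-1,R+1)$, with $\rho(u)=u$ for $|u|\le R$. For $|\sin\tau|>\frac14$, define $\hat u(\eta,\tau)=\rho(u)$ if $\eta=\eta_*(\tau,u)$ with $|u|<R+1$, and $\hat u=0$ otherwise. This function is smooth and satisfies

$$
\hat u(\eta_*(\tau,u),\tau)=u\quad(|u|\le R),\qquad |\hat u|\le C,\qquad |\partial_\eta\hat u|\le C\lambda. \tag{4.5}
$$

Here and below, $C$ is independent of $\lambda$. The products $\gamma''\hat u^2$ and $(1-\gamma')\hat u$ extend smoothly by zero to all $\tau$.

For $\psi\in\mathbb T^{r-1}$ near $\vartheta$, regard $\vartheta-\psi$ as a small real vector, and consider

$$
\begin{aligned}
\dot\psi&=\lambda(\vartheta-\psi)-\lambda^{-1}\ell\gamma''(\tau)\hat u^2,\\
\dot\eta&=\lambda(\cos\tau-\eta),\\
\hat z&=\lambda a'\cdot(\vartheta-\psi)+a_r(1-\gamma'(\tau))\hat u .
\end{aligned} \tag{4.6}
$$

By (4.4) and (4.5), the graph $(\psi,\eta)=(\vartheta-s/\lambda,\eta_*)$ is invariant, and $\hat z=z$ on it.

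*Realization in $\mathbb R^r$.* The torus $\mathbb T^{r-1}$ embeds as a two-sided hypersurface in $\mathbb R^r$. A tubular neighbourhood gives a diffeomorphism $E$ from $\mathbb T^{r-1}\times(-2,2)$ onto an open subset of $\mathbb R^r$. Set

$$\xi=E(\psi,\eta),\qquad U(\theta)=E(\vartheta,\cos\tau),\qquad \mathcal T=E(\vartheta-s/\lambda,\eta_*).$$

There is $\delta_0>0$, independent of $\lambda$, such that for $|\xi-U(\theta)|\le\delta_0$ the dynamics (4.6) become

$$\dot\xi=\lambda(U-\xi)+\lambda g(\xi,\theta)+h(\xi,\theta),$$

where

$$
g=\partial E(\psi,\eta)\begin{bmatrix}\vartheta-\psi\\ \cos\tau-\eta\end{bmatrix}-(U-\xi),\qquad
h=-\frac1\lambda\,\partial E(\psi,\eta)\begin{bmatrix}\ell\gamma''\hat u^2\\0\end{bmatrix}.
$$

The function $g$ does not depend on $\lambda$. Taylor's formula and (4.5) give, in Euclidean norms,

$$|g|\le C|\xi-U|^2,\qquad \|g_\xi\|\le C|\xi-U|,\qquad |h|\le C/\lambda,\qquad \|h_\xi\|\le C.$$

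Let $\chi$ be a smooth cutoff supported in the unit ball and equal to one on the ball of radius $\frac12$. For $0<\delta<\delta_0$, define on all of $\mathbb R^r\times\mathbb T^r$

$$\varphi(\xi,\theta)=\lambda(U-\xi)+\chi\!\left(\frac{\xi-U}{\delta}\right)(\lambda g+h).$$

Let $\omega$ be the output in (4.6), multiplied by the same cutoff. With $C$ independent of $\delta$ as well,

$$\|\varphi_\xi+\lambda I\|\le C\left(\lambda\delta+1+\frac1{\lambda\delta}\right).$$

Fix $\delta$ with $C\delta\le\frac14$. For all large $\lambda$ the right side is at most $\lambda/2$. Any two observer solutions with the same input then approach each other at least as fast as $e^{-\lambda t/2}$.

Finally, $|\mathcal T-U|\le C/\lambda$. For large $\lambda$ the cutoff therefore equals one on the graph of $\mathcal T$, so (2.2) and (2.3) hold exactly. □

The necessity proof uses only the identities near $v=0$ and the invertibility of $\mathcal A$. It is unchanged if $\dot v=0$ is replaced by a smooth acceleration of size $O(|v|^2)$, such as the Coriolis terms of a linkage with revolute joints.

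*Example.* Let $m\ge2$ and $0\in V$. For $z=v_1+2v_2+\dots+mv_m$, the minimum order is two. For

$$z=\sqrt2\,v_1+\sqrt3\,v_2+\sqrt5\,v_3+\cdots,$$

with the square roots of the first $m$ primes as weights, it is $m=n-p$. Near a state of rest, these two problems are related by a real linear change of angles and speeds. No invariant of local changes of state and output coordinates can therefore determine the minimum order.

One can round the weights to rational numbers and use (4.3). The next result shows that, for almost all weights, low-order approximations of increasing accuracy must degenerate.

**Corollary.** *For almost every $a\in\mathbb R^m$ there is $\kappa(a)>0$ with the following property. Let $0\in V$, and let (2.1) have order $\nu<m$, satisfy (2.2) and converge locally exponentially, without necessarily satisfying (2.3). Define $U=\mathcal T(\cdot,0)$, $c$ by (4.2), and $M$ by (3.2). Then*

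$$\max_\theta\left|a-\frac{\partial}{\partial v}\Big|_{v=0}\omega(\mathcal T(\theta,v),\theta)\right|\ge\frac{\kappa(a)}{1+M}.$$

*Proof.* By the necessity computation above, the left side is $\varepsilon_0$. By the Borel–Cantelli lemma, almost every $a$ satisfies $|a\cdot k|\ge b|k|^{-m}$ for some $b>0$ and all nonzero integer vectors $k$. For such $a$, Proposition 2 gives $\varepsilon_0>0$.

If $\varepsilon_0\le1$, apply Lemma 1 with an admissible $\varepsilon<2\varepsilon_0$. A nonzero generator gives

$$b\le(1+m|a|)N^{m+1}\varepsilon\le C(m,a)\sqrt{(1+M)\varepsilon_0}.$$

Taking $\kappa(a)\le1$ also covers $\varepsilon_0>1$. □

## 5. FUNCTIONAL OBSERVERS WITH LINEAR ERROR DYNAMICS

For linear error dynamics, the obstruction is present at every speed. We use the integral solution of the Kazantzis–Kravaris equation [6, 7]. The sufficiency proof adapts the high-gain injectivity argument of Andrieu and Praly [7].

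**Proposition 4.** *For every nonempty bounded open $V$, a functional observer for (1.1) with linear error dynamics has order at least $\max(2,r)$. One of order $r+1$ exists with $A=-\lambda I$, for every sufficiently large $\lambda$.*

*Proof.* i) *Necessity.* For fixed $v$, the map $\mathcal T(\cdot,v)$ is bounded on the torus. Variation of constants along the backward trajectory gives

$$\mathcal T(\theta,v)=\int_0^\infty e^{At}\mathcal B(\theta-tv)\,dt.$$

In particular, $\mathcal T$ is smooth. Fix $v_0\in V$ and put

$$U(\theta)=-\int_0^\infty t\,e^{At}\mathcal B(\theta-tv_0)\,dt.$$

Differentiating under the integrals shows that $\mathcal T_v(\theta,v_0)=\partial U(\theta)$. Differentiating (2.3) in $v$ then gives (3.1), with $c(\theta)=\omega_\xi(\mathcal T(\theta,v_0),\theta)$. Proposition 2 applies.

ii) *Sufficiency.* Again assume $m=r$ and $|v|\le R$ on $V$. Take a smooth embedding $J:\mathbb T^r\to\mathbb R^{r+1}$ and a smooth left inverse $P(\theta)$ of $\partial J(\theta)$. The filter $\dot\xi=\lambda(J(\theta)-\xi)$ has the invariant graph

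$$\mathcal T(\theta,v)=\int_0^\infty e^{-t}J(\theta-tv/\lambda)\,dt.$$

For $\Phi(\theta,v)=\lambda P(\theta)(J(\theta)-\mathcal T(\theta,v))$, we have

$$\Phi_v=P(\theta)\int_0^\infty te^{-t}\,\partial J(\theta-tv/\lambda)\,dt=I+O(1/\lambda),$$

uniformly for $|v|<R+1$. For large $\lambda$, it follows that $\|\Phi_v-I\|\le\frac12$ on this convex set. Hence $(\theta,v)\mapsto(\theta,\Phi(\theta,v))$ is a diffeomorphism from $\mathbb T^r\times\{|v|<R+1\}$ onto an open set.

Its inverse and a cutoff give a smooth function $\Gamma$ on $\mathbb T^r\times\mathbb R^r$ with $\Gamma(\theta,\Phi(\theta,v))=a\cdot v$ for $|v|\le R$. The required output map is

$$\omega(\xi,\theta)=\Gamma\big(\theta,\lambda P(\theta)(J(\theta)-\xi)\big).\qquad\square$$

## 6. THE COST OF LINEARIZATION WHEN ONE SHAFT KEEPS TURNING

A shaft that never stops can serve as a clock, and a nonlinear observer can then examine the other shafts one at a time. Its working states must be cleared exactly before they are reused. We do this by undoing each measurement, following Bennett's idea of reversible computation [16].

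**Proposition 5.** *If $\inf_Vv_1>0$, then (1.1) has a globally exponentially convergent functional observer of order at most four, for every $m$ and $a$.*

*Proof.* For $m=1$, use (4.3). For $m\ge2$, the states are $\zeta\in\mathbb C$ and $D,S\in\mathbb R$. The clock is $\tau=\theta_1$.

i) *Schedule.* Write $z=z_2+\dots+z_m$, where $z_2=a_1v_1+a_2v_2$ and $z_j=a_jv_j$ for $j>2$. Let $j(k)$ run twice through $2,\dots,m$ as $k=1,\dots,2m-2$. Define functions of $v$ by

$$D_0=0,\qquad D_k=-D_{k-1}+\sigma_kz_{j(k)},\qquad \sigma_k=\pm1.$$

Choose the first $m-1$ signs so that $D_{m-1}=z$, and the remaining signs so that $D_{2m-2}=0$.

Take a compact box $\mathcal P\subset(0,\infty)\times\mathbb R^2$ whose interior contains all the triples

$$
P=(v_1,u,\Delta)=\big(v_1,\ v_{j(k)}/v_1,\ D_{k-1}(v)\big),\qquad v\in\overline V. \tag{6.1}
$$

Choose $d>0$ so small that $d|u|<1$ on $\mathcal P$ and the clock circle contains $2m-2$ disjoint closed arcs of length $3d$. Number the arcs in cyclic order. In the gap after arc $k$, the invariant graph will be $(\zeta,D)=(0,D_k)$.

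ii) *One step.* Fix $k$, put $j=j(k)$, and measure $\tau\in[0,3d]$ from the start of arc $k$. Let $\beta\ge0$ be smooth, nonzero, compactly supported in $(0,d)$ and symmetric about $d/2$. Regarding $z_j$ as a function of $(v_1,u)$, define maps $G_\tau:\mathcal P\to\mathbb C\times\mathbb R$ by

$$
G_\tau(P)=
\begin{cases}
\left(v_1^{-1}\int_0^\tau\beta(t)e^{iu(t-\tau)}dt,\ \ \Delta\right),&0\le\tau\le d,\\[4pt]
\left(v_1^{-1}\int_\tau^{3d}\beta(t-2d)e^{iu(t-\tau)}dt,\ \ -\Delta+\sigma_kz_j\right),&2d\le\tau\le3d.
\end{cases}
$$

The first components of $G_d$ and $G_{2d}$ are, respectively,

$$\frac{b(u)}{v_1}e^{-iud/2}\quad\text{and}\quad\frac{b(u)}{v_1}e^{iud/2},\qquad b(u)=\int\beta(t)\cos\big(u(t-d/2)\big)\,dt>0.$$

The argument determines $u$, and the modulus then determines $v_1$. Thus both maps are embeddings of $\mathcal P$ in $\mathbb R^3$. They have the same orientation, because complex conjugation and the change of sign of $\Delta$ each reverse it.

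Two such embeddings of a box are smoothly isotopic. Indeed, rescaling about the centre deforms each to its affine approximation, and invertible matrices with determinants of the same sign can be joined by a path. We can therefore define embeddings $G_\tau$ for $d\le\tau\le2d$, smoothly in $\tau$, which continue the two formulas near $d$ and $2d$.

On the arc, define the graph by

$$(\zeta,D)=\big(e^{i\theta_j}G^1_\tau(P),\,G^2_\tau(P)\big),$$

with $P$ given by (6.1). It joins the graphs in the adjacent gaps smoothly. Since $P$ is constant along trajectories, its time derivative is

$$
v_1\big(e^{i\theta_j}(\partial_\tau G^1_\tau+iuG^1_\tau),\ \partial_\tau G^2_\tau\big). \tag{6.2}
$$

On the first and last thirds of the arc, (6.2) equals $(\beta(\tau)e^{i\theta_j},0)$ and $(-\beta(\tau-2d)e^{i\theta_j},0)$, respectively. These expressions involve only the measurement.

On the middle third, substitute $P=G_\tau^{-1}(e^{-i\theta_j}\zeta,D)$ in (6.2). Multiply by a cutoff in $P$ that is supported in the interior of $\mathcal P$ and equals one on the triples (6.1), and extend by zero. The result vanishes for $\tau$ near $d$ and $2d$.

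Do this on every arc, and use the zero field in the gaps. We obtain a smooth vector field $f(\zeta,D,\theta)$ for which the graph is invariant. It is globally Lipschitz in $(\zeta,D)$, with some constant $L$.

iii) *Convergence.* Let $\rho_0,\rho_1\ge0$ be smooth functions on the clock circle, each with integral one. Support $\rho_0$ in the gap after arc $2m-2$, and $\rho_1$ in the gap after arc $m-1$. For $\mu>2\pi L$, take

$$
\frac d{dt}(\zeta,D)=f(\zeta,D,\theta)-\mu\rho_0(\tau)(\zeta,D),\qquad
\frac{dS}{dt}=\rho_1(\tau)(D-S),\qquad \hat z=S.
$$

On the graph, $(\zeta,D)=0$ wherever $\rho_0\ne0$, and $D=z$ wherever $\rho_1\ne0$. The graph, extended by $S=z$, is therefore invariant and satisfies (2.3).

The error $e$ in $(\zeta,D)$ obeys $\frac d{dt}|e|\le(L-\mu\rho_0)|e|$ almost everywhere. Each revolution multiplies $|e|$ by at most $\exp((2\pi L-\mu)/v_1)<1$, so $e$ decays exponentially. The error in $S$ satisfies $\dot e_S=-\rho_1e_S+\rho_1e_D$. This is an exponentially stable periodic equation with exponentially decaying input. □

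For rationally independent weights and $\inf_Vv_1>0$, Propositions 4 and 5 apply to the same system on the same region. Four states suffice, while linear error dynamics require at least $n-p=m$. Proposition 5 also shows that the assumption $0\in V$ cannot be dropped from Proposition 3.

## 7. CONCLUSION

The systems (1.1) meet the linearization criterion of [4] locally at order one. On a speed range containing rest, their smooth, exponentially convergent functional observers nevertheless have minimum order exactly $\max(2,r)$, which can equal $n-p$. No extension of the observer structure within Definition 1 can restore a bound in terms of the observability index while keeping exponential convergence.

On such a range, linear error dynamics cost at most one extra state. When one shaft keeps turning, they can raise the order from at most four to at least $n-p$. For $r\ge2$, we have not decided whether their minimum order is $r$ or $r+1$. The lower bounds concern smooth, time-invariant observers with state in $\mathbb R^\nu$, and make no claim about hybrid or time-varying designs.
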